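\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Rm}{R_{\max}}
\newcommand{\Pm}{P_{\max}}
\newcommand{\Vt}{V_{\mathrm{tr}}}
\newcommand{\Vh}{V_{\mathrm{high}}}
\newcommand{\Dt}{\Delta_{\mathrm{tr}}}
\newcommand{\Gt}{\mathcal{G}_{\mathrm{tr}}}
\newcommand{\Gi}{\mathcal{G}_{\mathrm{ini}}}
\newcommand{\Ht}{\mathcal{H}_{\mathrm{tr}}}

\title{Load-step stability guarantees for ad hoc dc microgrids up to the static loading limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The components of an ad hoc dc microgrid must be sized before its topology is known. Cavanagh, Belk and Turitsyn showed that load capacitors can guarantee recovery after one constant power load switches, but their certificate exists only below a critical loading, about half of what the network can carry in steady state. We remove this restriction. The model is the same: ideal sources at a common voltage, inductive lines, a network at equilibrium before the event, and a transient voltage floor of at least half the source voltage. We give an explicit, topology-independent capacitance for every loading whose worst-case steady-state voltage exceeds the floor, and any number of loads may switch at once. For events that respect the loading limit in whatever order the loads switch, we determine the least capacitance per watt that guarantees both the floor and recovery, up to an absolute constant factor. The proof extends the Brayton--Moser potential by a one-sided energy.
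\end{abstract}

\begin{IEEEkeywords}
Constant power loads, Lyapunov methods, Microgrids, Stability of nonlinear systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{d hoc} microgrids are assembled by their users from standard sources, lines and loads. They can bring electricity to communities where a planning study would be too expensive. The designer must then guarantee stability for every network that might be built from the parts. This is difficult because regulated converters draw constant power and can oscillate against the line inductance.

Belk \emph{et al.} \cite{belk} treated local stability in this setting with the potential of Brayton and Moser \cite{bm}. The work closest to ours is that of Cavanagh, Belk and Turitsyn \cite{cbt}. Their Theorem 3 gives load capacitances under which a network at equilibrium withstands the switching of one load, with all voltages staying above a floor $\Vt$. Beyond a critical loading their condition cannot be met by any capacitance. For their floor of $0.66V_0$, where $V_0$ is the source voltage, this happens at $0.47P_0$, where $P_0$ is the apex of the worst-case nose curve. Steady-state voltages stay above that floor until almost $0.90P_0$.

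Later estimates of the region of attraction \cite{pch,liuz,liuj} are computed for a given network. The topology-independent criteria of \cite{chevalier} allow general load dynamics but concern small signals. Without inductance the voltage dynamics are monotone, and comparison arguments give large basins of attraction \cite{matveev}, but inductance destroys monotonicity. We know of no topology-independent transient guarantee for this model that reaches the static limit.

We recover an approximate comparison principle for inductive networks. The tools are classical: the potential of \cite{belk,cbt}, Krasovskii's energy of the time derivatives \cite{khalil}, and Stampacchia's truncation \cite{ks}. The new step is to notice that the line dissipation of the Krasovskii energy offsets the growth of the truncated energy. For one event starting from equilibrium, and a floor $\Vt\ge V_0/2$, this gives three results.
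\begin{enumerate}
\item Theorem \ref{th:main} is a family of certificates for simultaneous switching. One endpoint contains \cite[Theorem 3]{cbt}.
\item The design rules \eqref{eq:rule} and \eqref{eq:rule2} give finite capacitances whenever the worst-case steady-state voltage exceeds the floor. No larger range is possible.
\item For the \emph{covered} events defined below, which include all single-load events, Theorem \ref{th:sharp} determines the optimal capacitance per watt up to an absolute constant factor.
\end{enumerate}

\section{Models and Notation}

We use the model of \cite{cbt}. A connected graph has at least one source bus, and all sources are held at voltage $V_0$. Line $\alpha$ has resistance $R_\alpha>0$, inductance $L_\alpha>0$ and time constant $L_\alpha/R_\alpha\le\tau$. Load bus $k$ has capacitance $C_k>0$ and draws power $p_k\in[0,p_k^{\max}]$. Let $R,L,C$ be the corresponding diagonal matrices, $T=R^{-1}L$, and $p_\Sigma=\sum_kp_k$. We write $\|y\|_A^2=y^\top Ay$. Inequalities, quotients, maxima and positive parts $y_+$ of vectors are taken entrywise.

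The state consists of the line currents $i$ and the voltage drops $u_k=V_0-v_k$ at the loads. With $B$ the negative of the line-by-load incidence matrix,
\begin{equation}\label{eq:dyn}
L\dot i=Bu-Ri,\qquad C\dot u=p/v-B^\top i .
\end{equation}
Let $Y=B^\top R^{-1}B$ be the grounded Laplacian. Substituting $i=R^{-1}Bu-T\dot i$ gives
\begin{equation}\label{eq:rc}
C\dot u=p/v-Yu+B^\top T\dot i .
\end{equation}
The last term is the only effect of inductance. For every vector $w$ it satisfies
\begin{equation}\label{eq:emf}
\begin{gathered}
|(Bw)^\top T\dot i|\le\|w\|_Y\|T\dot i\|_R,\\
\|T\dot i\|_R^2\le\tau\|\dot i\|_L^2\le\tau^2\|\dot i\|_R^2 .
\end{gathered}
\end{equation}

Let $Z=Y^{-1}$ and regard the sources as one node. We use the following standard facts \cite{doyle}. The entries obey $0\le Z_{jk}\le Z_{kk}$. The effective resistance from $k$ to the sources is $Z_{kk}$, and that between $j$ and $k$ is $Z_{jj}+Z_{kk}-2Z_{jk}$. An effective resistance is at most the resistance of any connecting path. Throughout we assume
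\begin{equation}\label{eq:eff}
Z_{kk}\le\Rm\quad\text{for every load }k .
\end{equation}
This is weaker than the aggregate bound assumed in \cite{cbt},
\begin{equation}\label{eq:agg}
\textstyle\sum_\alpha R_\alpha\le\Rm ,
\end{equation}
which we use only where stated. For every vector $y$,
\begin{align}
y_k^2&\le\Rm\|y\|_Y^2,\label{eq:sob}\\
y_+^\top Yy&\ge\|y_+\|_Y^2 .\label{eq:trunc}
\end{align}
The first inequality is Cauchy--Schwarz together with \eqref{eq:eff}. The second follows by applying $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$ on each line, with $y=0$ at the sources.

For constant $p$, define
\begin{align*}
\mathcal G&=\tfrac12\|u\|_Y^2+\textstyle\sum_kp_k\log v_k,\\
\mathcal K&=\tfrac12\|\dot u\|_C^2+\tfrac12\|\dot i\|_L^2,\\
\mathcal P&=\mathcal G+\tau\mathcal K-\tfrac12\|T\dot i\|_R^2\ \ge\ \mathcal G .
\end{align*}
These are functions of the state through \eqref{eq:dyn}, and $\mathcal P$ is the potential of \cite{belk,cbt}. With $D=\operatorname{diag}(p_k/v_k^2)$,
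\begin{align}
\dot{\mathcal K}&=\dot u^\top D\dot u-\|\dot i\|_R^2,\label{eq:Kdot}\\
\dot{\mathcal P}&=-\dot u^\top(C-\tau D)\dot u-\dot i^\top(\tau R-L)\dot i .\label{eq:Pdot}
\end{align}
Equation \eqref{eq:Kdot} comes from differentiating \eqref{eq:dyn}. Equation \eqref{eq:Pdot} then follows because \eqref{eq:rc} and $B\dot u=R\dot i+L\ddot i$ give $\dot{\mathcal G}=-\|\dot u\|_C^2+\|\dot i\|_L^2+\frac{d}{dt}\frac12\|T\dot i\|_R^2$.

\section{Stability of a Two Bus System}\label{sec:two}

One source feeding one load shows both why $\mathcal P$ is insufficient and what the capacitor has to do. Let the line have resistance $\Rm$ and time constant $\tau$. For $p<P_0=V_0^2/(4\Rm)$, the high equilibrium voltage is
\[
\Vh(p)=\tfrac12V_0\bigl(1+\sqrt{1-p/P_0}\bigr).
\]
It satisfies $\Vh(V_0-\Vh)=\Rm p$.

If the load steps from $0$ to $p$, the potential starts above $p\log V_0$, whatever the capacitance. The state with $v=\Vt$ and $\dot v=0$ has potential $(V_0-\Vt)^2/(2\Rm)+p\log\Vt$. For $\Vt=0.66V_0$ the second value is the smaller one once $p\ge0.56P_0$. Thus even an exact comparison of these potentials cannot reach the static limit. Yet a heavily damped circuit approaches its new equilibrium from above and never comes near the floor. The potential does not record on which side of the equilibrium the voltage lies, so we will add a term that does.

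The real danger is ringing, which occurs even when a load is switched off.

\begin{lemma}\label{le:ring}
Let a line of resistance $r$ and time constant $\tau$ carry a steady current $I>0$ from a fixed voltage to a load with capacitance $C$. Suppose $q=\sqrt{\tau/(rC)}\ge7$. After the load is switched off, the drop across the line exceeds $(q-\frac52)rI$ at some time.
\end{lemma}
\begin{proof}
In the time variable $s=t/\tau$ we have $i''+i'+q^2i=0$, $i(0)=I$ and $i'(0)=0$. With $\omega^2=q^2-\frac14$, the drop is
\[
r(i+i')=rIe^{-s/2}\Bigl[\cos\omega s-\bigl(\omega-\tfrac1{4\omega}\bigr)\sin\omega s\Bigr].
\]
At $\omega s=3\pi/2$ the bound $e^{-x}\ge1-x$ shows that this is at least $rI(\omega-\frac1{4\omega}-\frac{3\pi}4)$. Finally, $q-\omega<0.02$, $\frac1{4\omega}<0.04$ and $\frac{3\pi}4<2.36$.
\end{proof}

\section{Generalization to Networks}

Fix a loading limit $0<\Pm<P_0$, put $V_*=\Vh(\Pm)$, and fix a floor with
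\begin{equation}\label{eq:static}
V_0/2\le\Vt<V_* .
\end{equation}
The second inequality is the static limit $\Pm<\Vt(V_0-\Vt)/\Rm$. If it fails, the fully loaded two bus system has no equilibrium above the floor. We write
\begin{gather*}
\Delta=V_0-V_*,\qquad \Dt=V_0-\Vt,\qquad \delta=V_*-\Vt,\\
\gamma=1-\frac{\Delta}{\Vt},\qquad M=\frac{\Dt^2-\Delta^2}{\Rm},\qquad \Theta=\frac{\Pm}{M},
\end{gather*}
and $\ell=\log(V_0/\Vt)\le\log2$. Note that $0<\gamma<1$ and $\Rm\Pm=\Delta V_*$. Let $\mathcal T$ be the set of states with all $v_k>\Vt$.

An \emph{event} changes the load vector at $t=0$ from $p^-$ to $p^+$, where $0\le p^\pm\le p^{\max}$ and $p^\pm_\Sigma\le\Pm$. The network starts at the high voltage equilibrium of $p^-$, and from then on $p=p^+$. The event is \emph{covered} if $\hat p=\max(p^-,p^+)$ also satisfies $\hat p_\Sigma\le\Pm$. Equivalently, the loading limit would hold in whatever order the individual loads switched. Single-load events are covered. So are events in which all loads move in one direction, and all events when $\sum_kp_k^{\max}\le\Pm$.

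We call an event \emph{safe} if the trajectory stays in $\mathcal T$ and converges to the high voltage equilibrium of $p^+$, and this equilibrium is asymptotically stable.

We first reduce safety to staying in $\mathcal T$ (Lemmas \ref{le:eq} and \ref{le:conv}). We then construct the one-sided energy, bound its growth, and bound it from below on $\partial\mathcal T$ (Lemmas \ref{le:upper}--\ref{le:bar}). These steps give Theorem \ref{th:main}. The section ends with the question of optimality. The first two lemmas are essentially known \cite{sdb,matveev,cbt}, and we prove them in the form we need.

\begin{lemma}\label{le:eq}
If $p\ge0$ and $p_\Sigma<P_0$, the equation $Yu=p/v$ has exactly one solution $u(p)$ with all $v_k\ge V_0/2$. It is nondecreasing in $p$, and
\[
0\le u_k(p)\le\sqrt{\Rm}\,\|u(p)\|_Y\le V_0-\Vh(p_\Sigma).
\]
\end{lemma}
\begin{proof}
Let $V=\Vh(p_\Sigma)$. The map $u\mapsto Z(p/v)$ is nondecreasing in $u$ and $p$. It preserves the box $0\le u_k\le V_0-V$, since $\Rm p_\Sigma/V=V_0-V$. Its iterates from $0$ therefore increase to a solution that is nondecreasing in $p$. This solution satisfies $\|u\|_Y^2=u^\top(p/v)\le(V_0-V)^2/\Rm$. If $u'$ is a solution with all $v'_k\ge V_0/2$, then
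\[
\|u-u'\|_\infty\le\frac{2\Rm p_\Sigma}{VV_0}\|u-u'\|_\infty .
\]
The factor equals $2(V_0-V)/V_0<1$, so $u'=u$.
\end{proof}

We write $u^-=u(p^-)$ and $V^-=\Vh(p^-_\Sigma)\ge V_*$.

\begin{lemma}\label{le:conv}
If $C_k>\tau p_k^{\max}/\Vt^2$ for all $k$, then any event whose trajectory never reaches $\partial\mathcal T$ is safe.
\end{lemma}
\begin{proof}
Increase $\tau$ slightly, keeping the hypothesis, so that $\tau R-L$ is positive definite. By \eqref{eq:Pdot}, $\dot{\mathcal P}<0$ on $\overline{\mathcal T}$ except at the equilibrium, which is unique by Lemma \ref{le:eq}. A bound on $\mathcal P$ in $\overline{\mathcal T}$ bounds $u$ and $\dot i$, and hence $i$. The trajectory is therefore bounded, and it converges by LaSalle's principle \cite{khalil}. At the equilibrium, \eqref{eq:sob} gives $D\preceq(\Delta/V_*)Y$, so the Hessian $Y-D$ of $\mathcal G$ is positive definite. Thus $\mathcal P$ has a strict local minimum there, which gives asymptotic stability.
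\end{proof}

Call $\hat u$ an \emph{upper profile} for the event if, with $\hat v=V_0\mathbf 1-\hat u$,
\begin{equation}\label{eq:upper}
u^-\le\hat u\le\Delta\mathbf 1,\qquad Y\hat u\ge p^+/\hat v .
\end{equation}

\begin{lemma}\label{le:upper}
A covered event has an upper profile with $\|\hat u\|_Y^2\le\Delta^2/\Rm$. Under \eqref{eq:agg}, every event has an upper profile.
\end{lemma}
\begin{proof}
For a covered event take $\hat u=u(\hat p)$ and apply Lemma \ref{le:eq}.

Now assume \eqref{eq:agg}, and let $j,a$ be loads. In a spanning tree, the three paths joining $j$, $a$ and the source node use each line at most twice. Adding the three effective resistances and dividing by two gives
\begin{equation}\label{eq:tri}
Z_{jj}+Z_{aa}-Z_{ja}\le\Rm .
\end{equation}
Take $\hat u=Zp^+/V_*+s\mathbf 1$, with the least $s\ge0$ for which $\hat u\ge u^-$. If $s=0$, then $\hat u_k\le\Rm\Pm/V_*=\Delta$. Otherwise $\hat u_j=u^-_j$ for some $j$. Using $Z_{ka}\le Z_{aa}$ and \eqref{eq:tri},
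\begin{align*}
\hat u_k&=u_j^-+\sum_a(Z_{ka}-Z_{ja})\frac{p_a^+}{V_*}\\
&\le Z_{jj}\frac{\Pm}{V_*}+(\Rm-Z_{jj})\frac{\Pm}{V_*}=\Delta .
\end{align*}
In both cases $Y\mathbf 1\ge0$ gives $Y\hat u\ge p^+/V_*\ge p^+/\hat v$.
\end{proof}

Fix the profile given by Lemma \ref{le:upper}, and define
\begin{equation}\label{eq:H}
w=(u-\hat u)_+,\qquad \mathcal H=\tau\mathcal K+\frac{2\gamma}{\tau}\|w\|_C^2 .
\end{equation}
This function is continuously differentiable. Its last term vanishes at the start of the event, however large the load step is.

\begin{lemma}\label{le:decay}
On $\overline{\mathcal T}$ we have $\dot{\mathcal H}\le\tau\dot u^\top D\dot u$.
\end{lemma}
\begin{proof}
By \eqref{eq:trunc} and \eqref{eq:upper}, $w^\top Yu\ge\|w\|_Y^2+w^\top(p/\hat v)$. By \eqref{eq:sob},
\[
w^\top\Bigl(\frac pv-\frac p{\hat v}\Bigr)=\sum_k\frac{p_kw_k^2}{v_k\hat v_k}\le\frac{\Rm\Pm}{\Vt V_*}\|w\|_Y^2,
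\]
and the last fraction equals $1-\gamma$. Multiplying \eqref{eq:rc} by $w^\top$ therefore gives
\begin{equation}\label{eq:w}
w^\top C\dot u\le-\gamma\|w\|_Y^2+\|w\|_Y\|T\dot i\|_R .
\end{equation}
The right side is at most $\|T\dot i\|_R^2/(4\gamma)\le\tau^2\|\dot i\|_R^2/(4\gamma)$. Hence the last term of \eqref{eq:H} has derivative $(4\gamma/\tau)w^\top C\dot u\le\tau\|\dot i\|_R^2$. Adding $\tau$ times \eqref{eq:Kdot} proves the claim.
\end{proof}

\begin{lemma}\label{le:bar}
Let the state lie on $\partial\mathcal T$.

(a) For any vector $g$, the truncation $h=(u-g)_+$ satisfies
\begin{multline}\label{eq:bar}
\Dt^2/\Rm-\|g\|_Y^2\\
\le2\|h\|_C\bigl(\|p/v\|_{C^{-1}}+\|\dot u\|_C\bigr)+\tau\|\dot i\|_L^2 .
\end{multline}

(b) If the event is covered and $\tau p_k\le\beta\Vt^2C_k$ for all $k$, then $2\mathcal H\ge\sqrt\gamma M-\beta\Pm/3$.

(c) For any upper profile, $2\mathcal H\ge\gamma^2\delta^2/\Rm$.
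\end{lemma}
\begin{proof}
(a) Some entry of $g+h=\max(u,g)$ is at least $\Dt$. By \eqref{eq:sob}, \eqref{eq:trunc} and \eqref{eq:rc}, the left side of \eqref{eq:bar} is at most
\begin{align*}
&\|g+h\|_Y^2-\|g\|_Y^2=2h^\top Yg+\|h\|_Y^2\\
&\quad\le2h^\top Yu-\|h\|_Y^2\\
&\quad=2h^\top(p/v-C\dot u)+2(Bh)^\top T\dot i-\|h\|_Y^2 .
\end{align*}
Apply Cauchy--Schwarz to the first term. By \eqref{eq:emf}, the other two sum to at most $\tau\|\dot i\|_L^2$.

For the remaining parts put $x=\sqrt\tau\|\dot u\|_C$, $y=\sqrt\tau\|\dot i\|_L$ and $z=\|w\|_C/\sqrt\tau$, so that $2\mathcal H=x^2+y^2+4\gamma z^2$.

(b) We have $\tau\|p/v\|_{C^{-1}}^2\le\beta\Pm$. Part (a) with $g=\hat u$ gives $M\le2z\sqrt{\beta\Pm}+2zx+y^2$. Therefore
\[
\sqrt\gamma M\le\bigl(\tfrac13\beta\Pm+3\gamma z^2\bigr)+\bigl(x^2+\gamma z^2\bigr)+y^2 .
\]

(c) Let $E=\|w\|_Y$. Some $w_k\ge\delta$, so $E^2\ge\delta^2/\Rm$. By \eqref{eq:w}, $\gamma E^2\le xz+Ey$. Multiply by $2\gamma$ and use $2\gamma Ey\le\gamma^2E^2+y^2$ to obtain $\gamma^2E^2\le2\gamma xz+y^2\le2\mathcal H$.
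\end{proof}

To state the certificate we use the two levels introduced in \cite{cbt}:
\begin{align*}
\Gt&=\frac{\Dt^2}{2\Rm}+p_\Sigma^+\log\Vt,\\
\Gi&=\frac{(V_0-V^-)^2}{2\Rm}+p_\Sigma^+\log V_0 .
\end{align*}

\begin{theorem}\label{th:main}
Assume \eqref{eq:eff} and \eqref{eq:static}, and let $0<\beta\le1$. For a covered event put $\Ht=\frac12(\sqrt\gamma M-\beta\Pm/3)$. For any other event, assume \eqref{eq:agg} and put $\Ht=\gamma^2\delta^2/(2\Rm)$. The event is safe if
\begin{equation}\label{eq:c1}
C_k>\frac{\tau p_k^{\max}}{\beta\Vt^2}\quad\text{for all }k
\end{equation}
and
\begin{equation}\label{eq:c2}
\sum_k\frac{\tau(p_k^+-p_k^-)^2}{2C_k(V^-)^2}<\beta(\Gt-\Gi)+(1-\beta)\Ht .
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal W=\beta\mathcal P+(1-\beta)\mathcal H$. By \eqref{eq:Pdot}, Lemma \ref{le:decay} and \eqref{eq:c1},
\[
\dot{\mathcal W}\le-\dot u^\top(\beta C-\tau D)\dot u\le0\quad\text{on }\overline{\mathcal T}.
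\]
Just after the event, $w=0$, $\dot i=0$ and $C_k\dot u_k=(p_k^+-p_k^-)/v_k$. Lemma \ref{le:eq} gives $v_k\ge V^-$ and $\mathcal G\le\Gi$ at that instant. So $\mathcal W(0^+)=\beta\mathcal G+\tau\mathcal K$ is at most $\beta\Gi$ plus the left side of \eqref{eq:c2}.

On $\partial\mathcal T$, \eqref{eq:sob} gives $\mathcal P\ge\mathcal G\ge\Gt$, and Lemma \ref{le:bar} gives $\mathcal H\ge\Ht$. By \eqref{eq:c2}, $\mathcal W>\mathcal W(0^+)$ everywhere on $\partial\mathcal T$. The trajectory cannot reach this boundary, and Lemma \ref{le:conv} applies.
\end{proof}

\begin{remark}\label{re:old}
For $\beta=1$ and one switching load, \eqref{eq:c1} and \eqref{eq:c2} are the conditions of \cite[Theorem 3]{cbt}, which imposes them for all single-load events. This requires $\Gt>\Gi$ for totals $p^\pm_\Sigma$ arbitrarily close to $\Pm$, and hence $2\ell\Theta\le1$. The critical loading of \cite{cbt} thus limits the total load, however small the individual loads are.
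\end{remark}

Taking $\beta$ small removes this limit.

\begin{corollary}\label{co:rule}
Under \eqref{eq:eff} and \eqref{eq:static}, every covered event is safe if, for all $k$,
\begin{equation}\label{eq:rule}
C_k>\frac{\tau p_k^{\max}}{\Vt^2}\max\Bigl\{1,\ \bigl(\tfrac43+2\ell\bigr)\frac{\Theta}{\sqrt\gamma}\Bigr\}.
\end{equation}
Under \eqref{eq:agg} and \eqref{eq:static}, every event is safe if, for all $k$,
\begin{equation}\label{eq:rule2}
C_k>\frac{\tau p_k^{\max}}{\Vt^2}\max\Bigl\{1,\ \frac{4\Rm\Pm}{\gamma^2\delta^2}\Bigr\}.
\end{equation}
\end{corollary}
\begin{proof}
In each case let $1/\beta$ be the displayed maximum, so that \eqref{eq:c1} holds. We always have $2(\Gt-\Gi)\ge M-2\ell\Pm$.

In the first case $\sum_k|p_k^+-p_k^-|\le\hat p_\Sigma\le\Pm$, so twice the left side of \eqref{eq:c2} is less than $\beta\Pm$. Twice the right side is at least $\sqrt\gamma M-(2\ell+\frac13)\beta\Pm\ge\beta\Pm$.

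In the second case we use $\Ht=\gamma^2\delta^2/(2\Rm)$ for all events. The proof of Theorem \ref{th:main} allows this, since Lemma \ref{le:bar}(c) also holds for covered events. Twice the left side of \eqref{eq:c2} is less than $2\beta\Pm$. Since $M\ge\delta^2/\Rm$, twice the right side is at least $\gamma^2\delta^2/\Rm-2\ell\beta\Pm\ge2\beta\Pm$.
\end{proof}

The factor $1/\sqrt\gamma$ in \eqref{eq:rule} is large only near the apex of the nose curve. There the dissipation in \eqref{eq:w} degenerates, but in at most one direction. We remove the factor by letting the upper profile move with the inductive forcing in that direction.

\begin{lemma}\label{le:nose}
Assume \eqref{eq:eff}, \eqref{eq:static} and $\gamma<\frac14$. If $C_k\ge100\,\tau p_k^{\max}/(V_0\delta)$ for all $k$, then every covered event is safe.
\end{lemma}
\begin{proof}
Choose units with $V_0=\Rm=\tau=1$. Then $\Pm<\frac14$, $\Delta>\frac38$ and $\delta<\frac18$. Put $\varepsilon=\delta/100$, so that $\hat p_k\le\varepsilon C_k$. On $\overline{\mathcal T}$ we have $D\preceq4\varepsilon C$ and $\|p/v\|_{C^{-1}}^2\le\varepsilon$. By Lemma \ref{le:conv} it suffices to rule out a first time $t_1$ at which the trajectory meets $\partial\mathcal T$. All estimates below are for $0<t\le t_1$.

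\emph{Step 1: energy bounds.} Initially $2\mathcal K\le\varepsilon$ and $2\mathcal P\le\frac14+\varepsilon$. Also $2\mathcal P\ge\|u\|_Y^2-\frac12\log2$ and $2\dot{\mathcal P}\le-\|\dot u\|_C^2$. Hence $\|u\|_Y^2+\int_0^t\|\dot u\|_C^2\le1$. Integrating \eqref{eq:Kdot} now gives
\begin{equation}\label{eq:nine}
\|\dot u\|_C^2+\|\dot i\|_L^2+2\int_0^t\|\dot i\|_R^2\le9\varepsilon .
\end{equation}
In particular $\|i\|_R\le\|u\|_Y+\|T\dot i\|_R\le2$, while $\|i(0)\|_R\le1$.

\emph{Step 2: the weak direction.} Let $F=4\operatorname{diag}(\hat p)$. The eigenvalues of $F\phi=\mu Y\phi$ are nonnegative and sum to $\operatorname{tr}(ZF)\le1$. So $F\preceq Y$, and at most one eigenvalue exceeds $\frac12$. Let $\phi$ be its eigenvector, with $\|\phi\|_Y=1$, or let $\phi=0$ if there is none. Put $f=Y\phi$. For any $h$, the vector $h_\perp=h-(f^\top h)\phi$ satisfies
\begin{equation}\label{eq:gap}
\|h\|_Y^2-h^\top Fh\ge\tfrac12\|h_\perp\|_Y^2 .
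\end{equation}
By \eqref{eq:sob} and the eigenvalue equation, $|f_k|\le8\hat p_k$. Thus $\|f\|_{C^{-1}}^2\le16\varepsilon$. Define $\psi(t)=(B\phi)^\top T(i(t)-i(0))$. Step 1 gives $|\psi|\le3$ and $\int_0^t\dot\psi^2\le\frac92\varepsilon$.

\emph{Step 3: a moving profile.} The voltage $V=V_*-\delta/4>\frac12$ satisfies
\[
V(1-V)-\Pm=\tfrac\delta4\bigl(2V_*-1-\tfrac\delta4\bigr)\ge\tfrac7{16}\delta^2>\delta^2\Pm .
\]
By Lemma \ref{le:eq}, $\bar u=u((1+\delta^2)\hat p)$ exists, $\bar u\ge u^-$, and $\|\bar u\|_Y\le\Delta+\delta/4$. Let $\bar v=\mathbf 1-\bar u$ and $\bar D=\operatorname{diag}(\hat p_k/\bar v_k^2)\preceq F$. Define $e$ by
\begin{equation}\label{eq:e}
C\dot e=-(Y-\bar D)e+f\dot\psi,\qquad e(0)=0 .
\end{equation}
Multiplying by $\dot e^\top$, completing the square and integrating gives
\[
e^\top(Y-\bar D)e\le\tfrac12\|f\|_{C^{-1}}^2\int_0^t\dot\psi^2\le36\varepsilon^2 .
\]
For every $\lambda\ge0$, integration by parts gives
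\[
\Bigl|\int_0^t\exp(-\lambda(t-s))\,\dot\psi(s)\,ds\Bigr|\le2\sup|\psi|\le6 .
\]
Expand \eqref{eq:e} in a $C$-orthonormal eigenbasis of $C^{-1}(Y-\bar D)$, whose eigenvalues are nonnegative. This yields $\|e\|_C^2\le36\|f\|_{C^{-1}}^2\le576\varepsilon$. Since $\bar D\preceq4\varepsilon C$, we conclude that $\|e\|_Y^2\le2340\varepsilon^2\le\delta^2/4$. The profile $g=\bar u+e$ therefore satisfies
\begin{equation}\label{eq:g}
\|g\|_Y\le\Dt-\delta/4 .
\end{equation}
By \eqref{eq:sob}, $|e_k|\le\delta/2$ and $\tilde v_k=1-g_k\ge\frac12$. Hence
\[
\frac1{\tilde v_k}=\frac1{\bar v_k}\Bigl(1+\frac{e_k^2}{\bar v_k\tilde v_k}\Bigr)+\frac{e_k}{\bar v_k^2}\le\frac{1+\delta^2}{\bar v_k}+\frac{e_k}{\bar v_k^2}.
\]
This gives $\hat p/\tilde v\le Y\bar u+\bar De$, and so
\begin{equation}\label{eq:super}
C\dot g\ge\hat p/\tilde v-Yg+f\dot\psi .
\end{equation}

\emph{Step 4: truncation.} Let $h=(u-g)_+$, so that $h(0)=0$. We have $h^\top(p/v-\hat p/\tilde v)\le h^\top Fh$ and $(Bh)^\top T\dot i-(f^\top h)\dot\psi=(Bh_\perp)^\top T\dot i$. Subtract \eqref{eq:super} from \eqref{eq:rc} and multiply by $h^\top$. With \eqref{eq:trunc}, \eqref{eq:gap} and \eqref{eq:emf}, this gives
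\[
\tfrac12\tfrac{d}{dt}\|h\|_C^2\le-\tfrac12\|h_\perp\|_Y^2+\|h_\perp\|_Y\|\dot i\|_R\le\tfrac12\|\dot i\|_R^2 .
\]
By \eqref{eq:nine}, $\|h\|_C^2\le\frac92\varepsilon$. At time $t_1$ the right side of \eqref{eq:bar} is then at most
\[
2\sqrt\varepsilon\|h\|_C+\|h\|_C^2+\|\dot u\|_C^2+\|\dot i\|_L^2<18\varepsilon=0.18\,\delta .
\]
By \eqref{eq:g}, the left side is at least $\Delta\delta/2>0.1875\,\delta$. This is a contradiction.
\end{proof}

We turn to necessary conditions. Let $c^\star$ be the infimum of the numbers $c>0$ such that every covered event is safe in every network satisfying \eqref{eq:eff} and $C_k\ge c\,p_k^{\max}$ for all $k$, whatever the ratings. Thus $c^\star$ is the optimal capacitance per watt.

\begin{lemma}\label{le:nec}
If $0<c<(\tau/V_*^2)\max\{1,\Theta/7\}$, some network with at most three buses, satisfying \eqref{eq:agg} and $C_k\ge c\,p_k^{\max}$, has an unsafe single-load event.
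\end{lemma}
\begin{proof}
Take a load of rating $\Pm$ with $C=c\Pm$, and lines of time constant $\tau$. If $c<\tau/V_*^2$, the fully loaded two bus equilibrium is unstable, because its Jacobian has trace $1/(cV_*^2)-1/\tau>0$. This is the necessary condition of \cite[Lemma 5]{cbt}.

Now let $c<\tau\Theta/(7V_*^2)$. With $d=\delta/\Delta$ and $q_0^2=\tau/(\Rm C)$, this reads $q_0^2>7d(2+d)$. Put $q=\max\{7,q_0\}$ and $r=\Rm q_0^2/q^2$. Connect the source through a resistance $\Rm-r$ to an idle bus with capacitance $C_1$, and connect that bus through a resistance $r$ to the load. If $r=\Rm$, omit the idle bus.

At full load the current is $I=\Delta/\Rm$. Switch the load off. The dynamics become linear and depend continuously on $1/C_1$. At $1/C_1=0$ the idle bus keeps its initial drop $(\Rm-r)I$. By Lemma \ref{le:ring}, for large $C_1$ the drop at the load at some time exceeds
\[
(\Rm-r)I+(q-\tfrac52)rI=\Delta\Bigl[1+(q-\tfrac72)\frac{q_0^2}{q^2}\Bigr].
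\]
If $q_0<7$, the second term in the bracket is $q_0^2/14>d$. Otherwise it is $q_0-\frac72\ge q_0/2>d$. In both cases the drop exceeds $\Delta(1+d)=\Dt$.
\end{proof}

\begin{theorem}\label{th:sharp}
For all $0<\Pm<P_0$ and $V_0/2\le\Vt<V_*$, the optimal capacitance per watt for covered events satisfies
\[
\frac{\tau}{V_*^2}\max\Bigl\{1,\frac\Theta7\Bigr\}\le c^\star\le\frac{\tau}{V_*^2}\max\{4,\,170\,\Theta\}.
\]
The same bounds hold if only single-load events and networks satisfying \eqref{eq:agg} are admitted.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{le:nec}. If $\gamma\ge\frac14$, use \eqref{eq:rule} with $V_*\le2\Vt$ and $\frac43+2\ell<3$ to get $c^\star V_*^2/\tau\le\max\{4,24\,\Theta\}$. If $\gamma<\frac14$, then in the units of Lemma \ref{le:nose} we have $V_*<\frac58$, $\Pm>\frac{15}{64}$ and $M\le\delta$. That lemma gives $c^\star V_*^2\le100V_*^2/\delta\le100\cdot\frac{25}{15}\,\Theta<170\,\Theta$.
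\end{proof}

\section{Discussion}

Table \ref{tab} compares the loadings that can be certified. The row for \cite{cbt} solves $2\ell\Theta=1$ (Remark \ref{re:old}) and reproduces the value $0.47$ reported there. The row for Corollary \ref{co:rule} is the static limit.

\begin{table}[h]
\caption{Limit on the certifiable loading $\Pm/P_0$, to two decimals}
\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
$\Vt/V_0$ & 0.50 & 0.66 & 0.80 & 0.90\\
\hline
\cite[Theorem 3]{cbt} & 0.62 & 0.47 & 0.30 & 0.16\\
Corollary \ref{co:rule} & 1.00 & 0.90 & 0.64 & 0.36\\
\hline
\end{tabular}
\end{table}

The capacitances are moderate over much of the new range. For $\Vt=0.66V_0$ and $\Pm/P_0=0.47$, $0.60$ and $0.80$, rule \eqref{eq:rule} asks for about $2.9$, $4.7$ and $14.5$ times $\tau p_k^{\max}/\Vt^2$, a baseline that \cite{cbt} also requires. Since $\gamma\ge2-V_0/\Vt$, rule \eqref{eq:rule} is within a factor of $15$ of $c^\star$ whenever $\Vt\ge0.9V_0$. At light loading, \eqref{eq:c2} with $\beta$ near $1$ can be less demanding than the closed-form rule.

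Theorem \ref{th:sharp} also identifies the cost of a tight floor. For fixed $\Pm$, the optimal capacitance grows like $1/(V_*-\Vt)$ as the floor approaches the steady-state voltage. The small-signal condition stays bounded in this limit, so it can underestimate the requirement by an arbitrarily large factor.

\section{Design Scheme and Path Forward}

The results lead to the following sizing procedure.
\begin{enumerate}
\item Choose $V_0$, a floor $\Vt\ge V_0/2$, and a bound $\tau$ on the cable time constants.
\item Choose $\Rm$ and any $\Pm<\Vt(V_0-\Vt)/\Rm$. For covered events it is enough that each load has a path of resistance at most $\Rm$ to a source. The total amount of cable is then unrestricted.
\item Size each capacitor by \eqref{eq:rule}. If events that are not covered must be tolerated, impose \eqref{eq:agg} and use \eqref{eq:rule2}.
\end{enumerate}

Several questions are left open here. Our events start from equilibrium, so the guarantees do not extend to a second event during a transient. We have not shown that \eqref{eq:rule2} has the optimal order, and the constants in Theorem \ref{th:sharp} are not optimized. Finally, the term $\Theta/7$ in the lower bound comes from a violation of the floor. It would be interesting to know whether a fixed multiple of $\tau p_k^{\max}/V_0^2$ ensures convergence for all $\Pm<P_0$ when no floor is imposed.

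\begin{thebibliography}{12}
\bibitem{belk} J. A. Belk, W. Inam, D. J. Perreault, and K. Turitsyn, ``Stability and control of ad hoc dc microgrids,'' in \emph{Proc. IEEE CDC}, 2016, pp. 3271--3278.
\bibitem{bm} R. K. Brayton and J. K. Moser, ``A theory of nonlinear networks, I,'' \emph{Quart. Appl. Math.}, vol. 22, pp. 1--33, 1964.
\bibitem{cbt} K. Cavanagh, J. A. Belk, and K. Turitsyn, ``Transient stability guarantees for ad hoc dc microgrids,'' \emph{IEEE Control Syst. Lett.}, vol. 2, 2018. arXiv:1707.01525.
\bibitem{pch} P. Monshizadeh, J. E. Machado, R. Ortega, and A. van der Schaft, ``Power-controlled Hamiltonian systems: Application to electrical systems with constant power loads,'' arXiv:1802.02483, 2018.
\bibitem{liuz} Z. Liu, X. Ge, M. Su, H. Han, W. Xiong, and Y. Gui, ``Complete large-signal stability analysis of DC distribution network via Brayton-Moser's mixed potential theory,'' \emph{IEEE Trans. Smart Grid}, 2023.
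\bibitem{liuj} J. Liu, Y. Zhang, A. J. Conejo, and F. Qiu, ``Ensuring transient stability with guaranteed region of attraction in DC microgrids,'' arXiv:2205.10246, 2022.
\bibitem{chevalier} S. Chevalier, F. M. Ibanez, K. Cavanagh, K. Turitsyn, L. Daniel, and P. Vorobev, ``Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics,'' arXiv:2011.06707, 2020.
\bibitem{matveev} A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, ``On the existence and long-term stability of voltage equilibria in power systems with constant power loads,'' arXiv:1809.08127, 2018.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{ks} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{doyle} P. G. Doyle and J. L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.
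\bibitem{sdb} J. W. Simpson-Porco, F. D\"orfler, and F. Bullo, ``Voltage collapse in complex power grids,'' \emph{Nature Commun.}, vol. 7, 2016.
\end{thebibliography}

\end{document}
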